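# Estimating the numerical rank via sketching: a sharp threshold for the singular value gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a singular value gap is needed to recover the numerical rank of a real $n\times d$ matrix exactly from one oblivious sketch with $m$ rows. The cutoff and the gap are fixed and known, and $d/m\to c\in(0,1)$. Let $\xi=(1+\sqrt c)/(1-\sqrt c)$ be the distortion of a Gaussian embedding. The truncation rule used by Sobczyk and Gallopoulos is guaranteed for gaps above $\xi(1+\xi)$. We show that the true threshold is $\sqrt\xi$. Above it, a simple function of the singular values of a Gaussian sketch is correct with probability tending to one. Below it, provided that $n/d\to\infty$, the worst-case success probability tends to zero for every oblivious sketch and every way of processing it. The lower bound rests on a construction of spectra with different numerical ranks whose sketches are arbitrarily close in total variation.

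## 1 Introduction

This work concerns the limits of rank estimation by sketching. The numerical rank $k$ of a tall matrix $A\in\mathbb R^{n\times d}$ is the number of its singular values that exceed $\zeta\sigma_1(A)$, for a given cutoff $\zeta$. The randomized leverage score algorithms of Sobczyk and Gallopoulos [20] begin by reading $k$ from a sketch with $m\in(d,3d]$ rows. They then select $k$ columns and compute the leverage scores of the resulting submatrix.

Rank estimation requires a gap in the spectrum. The guarantee in [20, Thm. 6.2], due to Meng, Saunders and Mahoney [14], applies to truncating the singular values of the sketch. For an embedding with distortion $\xi$ it asks for $\sigma_k/\sigma_{k+1}>\xi(1+\xi)$, which is about $40$ for the recommended choice $m=2d$. The experiments in [20] succeed with a gap of $10$, and that paper closes by asking whether the dependence of its bounds on the gap can be removed or tightened. We settle this question, asymptotically, for the rank estimation step. For $m=2d$ the critical gap is $1+\sqrt2$.

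### 1.1 Notation

A Gaussian matrix has independent $\mathcal N(0,1)$ entries. Limits are taken as $d\to\infty$ with $d/m\to c\in(0,1)$, and
$$\xi=\frac{1+\sqrt c}{1-\sqrt c}.$$
An event holds *with high probability* if its probability tends to one. TV denotes total variation distance.

Fix $g>1$ and $0<\zeta<1/g$. The class $\mathcal A(\zeta,g)$ consists of the nonzero matrices $A\in\mathbb R^{n\times d}$, $n\ge d$, that have no singular value in the open interval $(\zeta\sigma_1(A),\,g\zeta\sigma_1(A))$. A *sketching estimator* draws $S\in\mathbb R^{m\times n}$ from any distribution that does not depend on $A$. It returns a measurable, possibly randomized, function of $(S,SA)$, and may use $c$, $\zeta$ and $g$.

For $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_d)\succeq0$ and an $m\times d$ Gaussian matrix $\Gamma$, we write
$$X=m^{-1/2}\Gamma\Sigma^{1/2},\qquad W=XX^\top=\sum_{j=1}^d\mu_jy_jy_j^\top,$$
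where the $y_j$ are the columns of $m^{-1/2}\Gamma$. The eigenvalues of $W$ are $\lambda_1\ge\dots\ge\lambda_m$. The singular values of $X$ are $s_i=\sqrt{\lambda_i}$ for $i\le d$, and $P_\Sigma$ is the law of $s=(s_1,\dots,s_d)$. In direct sums, a list of numbers stands for the corresponding diagonal matrix.

### 1.2 Contributions

**Rank estimation.** If $g>\sqrt\xi$, Algorithm 1 finds the numerical rank with high probability, uniformly over $\mathcal A(\zeta,g)$ (Theorem 4.1). It uses only the singular values of a Gaussian sketch. Its analysis relies on the exact separation theorem of Bai and Silverstein [2].

**Lower bound.** Our main result is the converse. If $g<\sqrt\xi$ and $n/d\to\infty$, the worst-case success probability of every sketching estimator on $\mathcal A(\zeta,g)$ tends to zero (Theorem 5.6). Equivalently, the critical number of rows for a gap $g$ is
$$m=\Big(\frac{g^2+1}{g^2-1}\Big)^2d.$$

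Table 1 compares these results with earlier ones.

*Table 1. Exact recovery of the numerical rank as $d/m\to c$. The negative results assume $n/d\to\infty$.*

| Source | Gap | Value for $m=2d$ | Worst-case success probability |
|---|---|---|---|
| Truncation [14], [20] | $g>\xi(1+\xi)$ | $39.8$ | tends to 1 |
| Theorem 4.1 | $g>\sqrt\xi$ | $2.414$ | tends to 1 |
| Theorem 5.6 | $g<\sqrt\xi$ | $2.414$ | tends to 0, for every estimator |
| Implied by [16], [17] | $g<(1-\sqrt c)^{-1/2}$ | $1.848$ | does not tend to 1, for any estimator |

## 2 Basic properties

We first reduce arbitrary sketches to Gaussian ones. We then identify the quantity that determines the threshold.

### 2.1 Reduction to Gaussian sketches

**Lemma 2.1.** Let $\Sigma,\Sigma'\succeq0$ be diagonal matrices of the same order.

(a) Let $n\ge m$ and $A_\Sigma=n^{-1/2}\Gamma_n\Sigma^{1/2}V^\top$, where $\Gamma_n$ is an $n\times d$ Gaussian matrix and $V$ is an independent Haar orthogonal matrix. The outputs of any sketching estimator on $A_\Sigma$ and $A_{\Sigma'}$ have laws within total variation distance $\mathrm{TV}(P_\Sigma,P_{\Sigma'})$.

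(b) For every $\mu\ge0$, $\mathrm{TV}(P_{\mu\oplus\Sigma},P_{\mu\oplus\Sigma'})\le \mathrm{TV}(P_\Sigma,P_{\Sigma'})$.

*Proof.* (a) Condition on $S$ and write $S=MQ$, where $Q\in\mathbb R^{m\times n}$ has orthonormal rows. Then $QA_\Sigma$ has the law of $\sqrt{m/n}\,XV^\top$. This law is invariant under rotations on both sides. Hence $QA_\Sigma$ can be generated from a sample of $P_\Sigma$ by a procedure that does not depend on $\Sigma$.

(b) Let $y\sim\mathcal N(0,I/m)$ be independent of $W$. The conditional law of the spectrum of $W+\mu yy^\top$ depends only on the spectrum of $W$. ∎

### 2.2 The origin of the threshold

For a compactly supported probability measure $H$ on $[0,\infty)$ and $u\in\mathbb C\setminus\operatorname{supp}H$, define
$$Z(u)=u+c\int\frac{\mu u}{u-\mu}\,dH(\mu),\qquad \psi(u)=c\int\frac{\mu^2}{|u-\mu|^2}\,dH(\mu).$$
Direct subtraction gives
$$Z(u_1)-Z(u_2)=(u_1-u_2)\Big(1-c\int\frac{\mu^2\,dH(\mu)}{(u_1-\mu)(u_2-\mu)}\Big).\tag{2.1}$$
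Thus $Z'=1-\psi$ on the real line, and $\operatorname{Im}Z(u)=(1-\psi(u))\operatorname{Im}u$. By (2.1) and the Cauchy–Schwarz inequality, $Z$ is strictly increasing on the whole set
$$\mathcal U=\{u>0:\ u\notin\operatorname{supp}H,\ \psi(u)<1\}.$$

As recalled in Section 3, a gap in the spectrum of $\Sigma$ survives sketching when it meets $\mathcal U$. The next lemma exhibits a gap that does not meet $\mathcal U$.

**Lemma 2.2.** Let $0<a<b$ with $b/a<\xi$, and let $H=\frac a{a+b}\delta_a+\frac b{a+b}\delta_b$. Then $\inf_{a<u<b}\psi(u)>1$.

*Proof.* For $a<u<b$ we have $\int|u-\mu|\mu^{-1}\,dH=(b-a)/(b+a)$. Jensen's inequality for $x\mapsto x^{-2}$ gives $\psi(u)\ge c\,(b+a)^2/(b-a)^2$. This exceeds one exactly when $b/a<\xi$. ∎

## 3 Tools from random matrix theory

We use without further comment that the singular values of a $p\times q$ Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [7].

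### 3.1 Limiting spectra and exact separation

**Theorem 3.1** ([1], [2], [12], [18], [19]). Suppose that $\|\Sigma\|$ is bounded and that the empirical spectral distribution of $\Sigma$ converges to $H$. Take the entries of $\Gamma$ from one infinite array.

(a) Almost surely, the empirical spectral distribution of $W$ converges to a compactly supported measure $\varrho$, which has a density on $(0,\infty)$. Put $\varphi(z)=\int(x-z)^{-1}d\varrho(x)$ and $u(z)=-1/\varphi(z)$. Then $Z(u(z))=z$ for $\operatorname{Im}z>0$.

(b) The map $x\mapsto u(x)$ is a bijection from $(0,\infty)\setminus\operatorname{supp}\varrho$ onto $\mathcal U$, with inverse $Z$.

(c) Let $[u_1,u_2]\subset\mathcal U$, and suppose that a fixed neighborhood of this interval contains no eigenvalue of $\Sigma$. Let $k=\#\{j:\mu_j>u_2\}$ and $\lambda_0=\infty$. Almost surely, for all large $d$,
$$\lambda_{k+1}<Z(u_1)\quad\text{and}\quad Z(u_2)<\lambda_k .$$

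In [2], the hypothesis of (c) is stated for the finite-$d$ analogue of $\varrho$. It follows from ours by (b), because the finite-$d$ analogues of $\psi$ and $Z$ converge uniformly near $[u_1,u_2]$. In the degenerate case $H=\delta_0$ we have $\varrho=\delta_0$ and $Z(u)=u$. Then all but $o(d)$ of the $\mu_j$ are $o(1)$, and (c) follows from the Gaussian singular value bound.

### 3.2 Spacing of the singular values

**Theorem 3.2** ([10]). Suppose that $\Sigma$ has only two eigenvalues, fixed numbers $0<a<b$, whose multiplicities divided by $d$ have positive limits. Suppose also that $\psi>1$ on $(a,b)$. Then there is a constant $C$ such that, with high probability,
$$\lambda_i-\lambda_j\le C\big((j-i)/m\big)^{2/3}+2m^{-1/2}\qquad(1\le i<j\le d).$$

This is a weak form of the rigidity theorem of Knowles and Yin [10, Thm. 3.12]. To check its hypotheses, note that $Z'$ has exactly two real zeros. Both are simple, one lies in $(0,a)$, and the other lies in $(b,\infty)$. The nonzero limiting spectrum is therefore one interval, separated from zero, with regular edges and bulk [10, Example 2.8]. Rigidity places every $\lambda_i$ within $m^{-1/2}$ of its deterministic quantile. The square-root behavior of the density at regular edges gives the exponent $2/3$.

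Call a decreasing vector $s\in\mathbb R^d$ *$C$-regular* if
$$s_i-s_j\le C\big((j-i)/m\big)^{2/3}+Cm^{-1/2}\qquad\text{for all }i<j.$$

**Corollary 3.3.** In Theorem 3.2, replace a bounded number of eigenvalues of $\Sigma$ by arbitrary numbers in $[a,b]$. Then, for some $C$, the vector $s$ is $C$-regular with high probability.

*Proof.* Suppose that at most $r$ eigenvalues are replaced. Setting all of them to $a$, or all to $b$, gives matrices $W^-\preceq W\preceq W^+$ with $\operatorname{rank}(W^+-W^-)\le r$. Hence $\lambda_i^-\le\lambda_i\le\lambda_i^+$ and $\lambda^+_{i+r}\le\lambda_i^-$.

It follows that $\lambda_i^+-\lambda_i^-$ is at most $\lambda_i^+-\lambda_{i+r}^+$ for $i\le d-r$, and at most $\lambda^-_{i-r}-\lambda_i^-$ for $i>r$. Theorem 3.2 applies to $W^\pm$ and gives $\max_i|\lambda_i-\lambda_i^-|=O(m^{-1/2})$. Finally, $\lambda_d$ is bounded away from zero, so taking square roots changes only the constant. ∎

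### 3.3 Singular values under additive noise

**Theorem 3.4** ([4], [5]). Let $m>d$, and let $X_0\in\mathbb R^{m\times d}$ have distinct positive singular values. Let $B(t)$ be a matrix of independent standard Brownian motions. The singular values of $X_0+m^{-1/2}B(t)$ remain distinct and positive, and they satisfy
$$ds_i=\frac{db_i}{\sqrt m}+\frac1{2m}\Big[\frac{m-d}{s_i}+\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\Big]dt,\tag{3.1}$$
where $b_1,\dots,b_d$ are independent standard Brownian motions.

The drift is locally Lipschitz on $\{s_1>\dots>s_d>0\}$, and solutions never leave this set. Thus (3.1) has a unique strong solution, and two copies can be driven by the same $b_i$.

## 4 A rank estimation algorithm

Sketching moves a gap to a location that depends on the entire spectrum. Algorithm 1 maps each visible gap back with the empirical version of $u(x)$, and only then compares it with the cutoff. This empirical version is the harmonic mean of the numbers $x-\lambda_i$.

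---
**Algorithm 1.** Rank estimation via harmonic means.

**Require:** $A\in\mathcal A(\zeta,g)$ with $g>\sqrt\xi$, sketch size $m$.

**Ensure:** An estimate of the numerical rank of $A$.

1. Set $\vartheta=(g^2-1)/(g^2+1)$, $\Delta=(\vartheta-\sqrt c)/3$ and $\omega=\zeta^2\Delta^2/8$.
2. Compute the squared singular values $\lambda_1\ge\dots\ge\lambda_d$ of $m^{-1/2}GA$, where $G$ is an $m\times n$ Gaussian matrix. Set $\lambda_{d+1}=\dots=\lambda_m=0$.
3. Set $\mathcal J=\{1\le j\le d:\ \lambda_j-\lambda_{j+1}\ge2\omega\lambda_1\}$.
4. For $j\in\mathcal J\cup\{0\}$, set $x_j=\lambda_{j+1}+\omega\lambda_1$ and $\hat u_j=m\big/\sum_{i=1}^m(x_j-\lambda_i)^{-1}$.
5. **Return** the smallest $j\in\mathcal J$ with $\hat u_j\le(1+\vartheta)\zeta^2\hat u_0$, or $d$ if there is none.
---

The condition $g>\sqrt\xi$ is equivalent to $\Delta>0$. Steps 3–5 take $O(md)$ operations.

**Theorem 4.1.** Fix $c,\zeta,g$ as in Section 1.1, with $g>\sqrt\xi$. Algorithm 1 returns the numerical rank with probability tending to one, uniformly over $n\ge d$ and $A\in\mathcal A(\zeta,g)$.

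*Proof.* The output is invariant under scaling, and $G$ is invariant under rotations. We may therefore work with $W$, taking $\mu_j=\sigma_j(A)^2$ and $\mu_1=1$. No $\mu_j$ lies in $(\zeta^2,g^2\zeta^2)$. Let $k$ be the numerical rank.

Every sequence of inputs has a subsequence whose spectral distributions converge to some $H$. It suffices to show that, along such a subsequence, the output is almost surely correct for all large $d$.

Put $\theta_1=\sqrt c+\Delta$ and $\theta_2=\sqrt c+2\Delta$. Define
$$I_0=[1+\theta_1,1+\theta_2],\qquad I=\zeta^2I_0.$$
Since $(1+\vartheta)/g^2=1-\vartheta$, every $u\in I\cup I_0$ satisfies $|u-\mu_j|\ge\theta_1\mu_j$ for all $j$. Thus $Z'\ge1-c/\theta_1^2\ge\Delta$ on both intervals. They lie in $\mathcal U$, and $Z$ increases by at least $8\omega$ across each of them.

Fix an outcome on which the following hold; together they have probability one.

- Theorem 3.1(a) holds, and Theorem 3.1(c) holds for $I$, $I_0$ and all admissible intervals with rational endpoints.
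- For all large $d$, $1/2<\lambda_1<4$.
- The spectral measure of $W-y_1y_1^\top$ at the independent vector $y_1$ converges to $\varrho$.

Each $x_j$ is bounded and lies at distance at least $\omega/2$ from the spectrum of $W$. Suppose that $x_j\to x$ along a subsequence, where $j$ may depend on $d$. Then $x>0$, $x\notin\operatorname{supp}\varrho$ and $\hat u_j\to u(x)\in\mathcal U$. We use this observation three times, together with the fact that $u(x)$ is increasing.

*Every limit point of $\hat u_0$ lies in $[1,1+\theta_2]$.* Exact separation on $I_0$ gives $x_0<Z(1+\theta_1)+4\omega\le Z(1+\theta_2)$, which proves the upper bound. Since $x_0>\lambda_1$, we have
$$y_1^\top\big(x_0-(W-y_1y_1^\top)\big)^{-1}y_1<1.$$
In the limit this reads $1/u(x)\le1$, which proves the lower bound.

*The index $k$ passes the test.* Exact separation on $I$ gives
$$\lambda_{k+1}<Z(\zeta^2(1+\theta_1)),\qquad \lambda_k>Z(\zeta^2(1+\theta_2)).\tag{4.1}$$
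Hence $k\in\mathcal J$ and $x_k\le Z(\zeta^2(1+\theta_2))$. Therefore $\limsup\hat u_k\le\zeta^2(1+\theta_2)<(1+\vartheta)\zeta^2\liminf\hat u_0$.

*No smaller index passes.* Suppose that some $j<k$ passes for infinitely many $d$, and take a subsequence with $x_j\to x$. We have $x_j>\lambda_k$. By (4.1) and the test in step 5,
$$\zeta^2(1+\theta_2)\le u(x)\le\zeta^2(1+\vartheta)^2<\zeta^2\,\frac{1+\vartheta}{1-\vartheta}=g^2\zeta^2 .$$
So there is an interval $[u_1,u_2]\subset\mathcal U\cap(\zeta^2,g^2\zeta^2)$, with rational endpoints, that contains $u(x)$ in its interior. Exact separation gives $\lambda_k>Z(u_2)>x$ for large $d$. This contradicts $\lambda_k<x_j\to x$. ∎

The algorithm also applies to the CountGauss sketches of [20].

**Corollary 4.2.** Let $S$ be a subspace embedding with at least $d$ rows, fixed error $\epsilon$ and failure probability $\delta$, and put $\eta=(1+\epsilon)/(1-\epsilon)$. If $g>\eta^2\sqrt\xi$, the numerical rank of $A\in\mathcal A(\zeta,g)$ can be recovered from $GSA$ with probability at least $1-\delta-o(1)$.

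*Proof.* When the embedding succeeds, $SA\in\mathcal A(\eta\zeta,g/\eta^2)$. Its numerical rank at cutoff $\eta\zeta$ equals that of $A$ at cutoff $\zeta$. Apply Theorem 4.1 to $SA$. ∎

## 5 A lower bound for all oblivious sketches

Lemma 2.2 shows that a gap below the threshold can disappear from the sketch. This does not yet hide the rank. Moving one eigenvalue of $\Sigma$ across the gap changes the trace of $W$ by an amount comparable to its standard deviation, and it might also be detectable from the fine structure of the spectrum. We first cancel the effect on smooth statistics by moving a bounded number of other eigenvalues, all below the cutoff. We then show that no other statistic can detect the change.

Throughout this section, fix $0<a<a'<b$ with $b/a<\xi$, and let $H$ and $\psi$ be as in Lemma 2.2. With the convention $\psi(a)=\psi(b)=\infty$, that lemma allows us to fix $\delta>0$ and $0<3\tau<\min(a,1)$ such that
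$$(1-3\tau/a)^2\,\psi(u)\ge1\qquad\text{whenever }\operatorname{dist}(u,[a,b])<\delta.\tag{5.1}$$
Let $\mathcal O=\{u\in\mathbb C:\operatorname{dist}(u,[a,b])\ge\delta\}$. The constants $\delta$ and $\tau$ do not depend on the accuracy $\varepsilon$ introduced next.

### 5.1 Constructing the spectra

**Lemma 5.1.** For every $\varepsilon>0$ there are an integer $r$ and lists $\alpha,\beta\in\mathbb R^r$ with the following properties. We have $\beta_1=b$, all other entries of both lists lie in $[a,a']$, and the function
$$h(u)=\sum_{j=1}^r\int_{\alpha_j}^{\beta_j}\frac{d\mu}{\mu-u}$$
satisfies $|\operatorname{Im}h(u)|\le\varepsilon\,|\operatorname{Im}u|/(1+|u|^2)$ on $\mathcal O$.

*Proof.* Work in the Banach space of bounded real functions on $\mathcal O$, and put
$$K_\mu(u)=\frac{1+|u|^2}{(\mu-u)(\mu-\bar u)}.$$
For complex $\mu$ within $\delta/2$ of $[a,b]$, this expression is holomorphic in $\mu$ and bounded uniformly in $u\in\mathcal O$. Thus $\mu\mapsto K_\mu$ is real analytic on $[a,b]$.

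A continuous linear functional that annihilates $K_\mu$ for all $\mu\in(a,a')$ therefore annihilates it for all $\mu\in[a,b]$. It then annihilates $\int_a^bK_\mu\,d\mu$ as well. By the Hahn–Banach theorem, there are finitely many $\nu_i\in(a,a')$ and real numbers $q_i$ such that
$$\Big\|\int_a^bK_\mu\,d\mu+\sum_iq_iK_{\nu_i}\Big\|_\infty<\varepsilon .$$

As $N\to\infty$, $N\int_{\nu_i}^{\nu_i+q_i/N}K_\mu\,d\mu$ converges to $q_iK_{\nu_i}$. Take $(\alpha_1,\beta_1)=(a,b)$, followed by $N$ copies of each pair $(\nu_i,\nu_i+q_i/N)$, with $N$ large. The conclusion follows from
$$\operatorname{Im}\frac1{\mu-u}=\frac{K_\mu(u)\operatorname{Im}u}{1+|u|^2}.\qquad∎$$

Fix $\varepsilon,\alpha,\beta$ as in the lemma. Call a sequence of diagonal matrices $D$ *admissible* if its entries lie in $[a,b]$, all but a bounded number of them equal $a$ or $b$, and its spectral distribution tends to $H$. For admissible $D$ of order $d-r$, put
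$$\Sigma=D\oplus\alpha,\qquad\Sigma'=D\oplus\beta.$$
For $0\le t\le3\tau$, define
$$\Sigma(t)=\Sigma-(3\tau-t)I,\qquad\Sigma'(t)=\Sigma'-(3\tau-t)I.$$
These two matrices have the same limiting spectral distribution. We write $\psi_t,\varrho_t,\varphi_t,u_t$ for the associated objects. With $\ell=3\tau-t$ we have $\psi_t(u)\ge(1-3\tau/a)^2\psi(u+\ell)$. After decreasing $\tau$ slightly, (5.1) therefore gives
$$\psi_t(u)\le1\quad\Longrightarrow\quad u+\ell\in\mathcal O.\tag{5.2}$$

In particular, Corollary 3.3 applies to $\Sigma(t)$ and $\Sigma'(t)$ for each $t$. The nonzero part of $\varrho_t$ has mass $c$ and is supported in $[x_-,\infty)$, where $x_-=(a-3\tau)(1-\sqrt c)^2$.

**Lemma 5.2.** Fix $t\in[0,3\tau]$, and form $W,W'$ from $\Sigma(t),\Sigma'(t)$ with the same $\Gamma$. There is a deterministic function $w_t$ with $|w_t|\le2\varepsilon$ such that, for every integer $p\ge1$,
$$\operatorname{tr}W'^p-\operatorname{tr}W^p\ \longrightarrow\ \int p\,x^{p-1}w_t(x)\,d\varrho_t(x)\qquad\text{in }L^1.\tag{5.3}$$

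*Proof.* Let $\operatorname{Im}z>0$ and $u=u_t(z)$. Since $\operatorname{Im}z=(1-\psi_t(u))\operatorname{Im}u$ and $\operatorname{Im}u>0$, (5.2) gives $u+\ell\in\mathcal O$. Put $\tilde h(z)=h(u_t(z)+\ell)$. As $|u|^2\le2(1+|u+\ell|^2)$, Lemma 5.1 gives
$$|\operatorname{Im}\tilde h(z)|\le2\varepsilon\,\frac{\operatorname{Im}u}{|u|^2}=2\varepsilon\operatorname{Im}\varphi_t(z).$$
The functions $2\varepsilon\varphi_t\pm\tilde h$ thus have nonnegative imaginary part, and they are $O(1/|z|)$ at infinity. They are consequently the Stieltjes transforms of two positive measures whose sum is $4\varepsilon\varrho_t$. Hence
$$\tilde h(z)=\int\frac{w_t(x)\,d\varrho_t(x)}{x-z}\qquad\text{with }|w_t|\le2\varepsilon.$$

Let $Y$ consist of the last $r$ vectors $y_j$, and let $W_0$ be the contribution of the other columns, which is common to $W$ and $W'$. Since $Y$ is independent of $W_0$, we have $Y^\top(W_0-z)^{-1}Y\to\varphi_t(z)I_r$ in probability, uniformly outside a large disc. There, the matrix determinant lemma gives
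$$\frac{\det(W'-z)}{\det(W-z)}\ \longrightarrow\ \prod_{j=1}^r\frac{1+(\beta_j-\ell)\varphi_t(z)}{1+(\alpha_j-\ell)\varphi_t(z)}=e^{\tilde h(z)}.$$
Taking logarithms and comparing the coefficients of $z^{-p}$ proves (5.3) in probability.

By Mirsky's inequality, $\|s'-s\|_1$ is at most the nuclear norm of $X'-X$. Therefore
$$\|s'-s\|_1\le\sqrt b\sum_{j>d-r}\|y_j\|.\tag{5.4}$$
We also have
$$\Big|\sum_i(s_i'^{\,2p}-s_i^{2p})\Big|\le2p\,(s_1+s_1')^{2p-1}\|s'-s\|_1.\tag{5.5}$$
Each moment of the right side is bounded uniformly in $d$, so the convergence holds in $L^1$. ∎

### 5.2 Coupling the singular values

Let $s(0),s'(0)$ be the singular values from Lemma 5.2 at $t=0$. Evolve both by (3.1), using the same Brownian motions, independent of $\Gamma$. Adding $m^{-1/2}B(t)$ to $X$ has the same effect in law as adding $tI$ to its covariance. Thus $s(t)$ has law $P_{\Sigma(t)}$ and $s'(t)$ has law $P_{\Sigma'(t)}$. Define
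$$v(t)=s'(t)-s(t),\qquad E(t)=m\|v(t)\|_2^2 .$$

The noise cancels in the difference, which satisfies
$$\dot v_i=-\frac1{2m}\Big[\frac{(m-d)v_i}{s_is_i'}+\sum_{j\ne i}\Big(\frac{v_i-v_j}{(s_i-s_j)(s_i'-s_j')}+\frac{v_i+v_j}{(s_i+s_j)(s_i'+s_j')}\Big)\Big].$$
All denominators are positive. Multiplying by $\operatorname{sgn}v_i$, summing, and pairing $(i,j)$ with $(j,i)$ shows that $\|v(t)\|_1$ is nonincreasing. Hence (5.4) holds at all times. Multiplying instead by $2mv_i$ gives
$$-\dot E\ \ge\ \sum_{i<j}\frac{(v_i-v_j)^2}{(s_i-s_j)(s_i'-s_j')}.\tag{5.6}$$

**Lemma 5.3.** For each $t\in[0,3\tau]$ and each polynomial $F$,
$$\sum_{i=1}^d\big(F(s_i'(t)^2)-F(s_i(t)^2)\big)\ \longrightarrow\ \int F'\,w_t\,d\varrho_t\qquad\text{in }L^1.$$

*Proof.* Put $T_p=\sum_is_i^{2p}$, with $T_0=d$, and define $T_p'$ likewise. Itô's formula gives
$$dT_p=\frac{2p}{\sqrt m}\sum_is_i^{2p-1}db_i+\Big[p\Big(1+\frac{p-1}m\Big)T_{p-1}+\frac pm\sum_{l=1}^{p-1}T_lT_{p-1-l}\Big]dt.$$
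Let $R_p=T_p'-T_p$, so that $R_0=0$. By (5.4) and (5.5), each moment of $R_p(t)$ is bounded uniformly in $d$ and $t$.

The martingale part of $R_p$ has variance
$$\frac{4p^2}m\int_0^t\mathbb E\sum_i(s_i'^{\,2p-1}-s_i^{2p-1})^2=O(1/m).$$
The drift of $R_p$ is
$$p\Big(1+\frac{p-1}m\Big)R_{p-1}+p\sum_{l=1}^{p-1}\Big(R_l\,\frac{T'_{p-1-l}}m+\frac{T_l}m\,R_{p-1-l}\Big).$$
The factors $T_l/m$ and $T_l'/m$ have bounded moments and deterministic limits. The same is true of $R_p(0)$ by Lemma 5.2. Induction on $p$ and dominated convergence show that $R_p(t)$ converges in $L^1$ to a constant.

This constant is $\lim\mathbb ER_p(t)$, which depends only on the two marginal laws. It is therefore the limit in (5.3). ∎

Initially we know only that $E(0)=O(m)$ with high probability. The next lemma shows that the evolution makes $E$ small. It uses the absence of gaps in the sketched spectrum, which lets the displacement $v$ spread over all the singular values.

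**Lemma 5.4.** With high probability, $E(2\tau)\le2\varepsilon^2/x_-$.

*Proof.* We proceed in four steps.

*Regular times.* Call $t$ regular if both $s(t)$ and $s'(t)$ are $C$-regular. Consider the set of $t\in[0,2\tau]$ that are regular with high probability. This set is measurable, and by Corollary 3.3 it increases to $[0,2\tau]$ as $C\to\infty$. Fix $C$ so that its complement has measure less than $\tau/4$. By Fubini's theorem and Markov's inequality, with high probability the nonregular times in $[0,2\tau]$ have measure at most $\tau/3$.

For an integer $1\le L\le\sqrt m$, split $\{1,\dots,d\}$ into $L$ consecutive blocks whose sizes differ by at most one. Let $\Pi_L$ be the orthogonal projection that averages over each block. At a regular time, $s$ and $s'$ vary by $O(L^{-2/3})$ on each block $\mathcal B$. Moreover $|\mathcal B|\ge d/(2L)$, and
$$\sum_{i<j,\ i,j\in\mathcal B}(v_i-v_j)^2=|\mathcal B|\sum_{i\in\mathcal B}\big(v_i-(\Pi_Lv)_i\big)^2.$$
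Keeping only these pairs in (5.6), we obtain a constant $\kappa>0$ such that
$$-\dot E\ \ge\ \kappa L^{1/3}\big(E-m\|\Pi_Lv\|_2^2\big)\tag{5.7}$$
at every regular time, simultaneously for all $L\le\sqrt m$.

*A bound independent of the dimension.* By (5.4), there is a constant $C_1$ such that, with high probability, for all $t$ and $L$,
$$E\le C_1m,\qquad m\|\Pi_Lv\|_2^2\le\frac{2Lm}d\,\|v\|_1^2\le C_1L.$$
Take $L=\lceil E^{1/3}\rceil$, which is at most $\sqrt m$ for large $m$. There is a constant $E_0$ such that $C_1L\le E/2$ whenever $E\ge E_0$.

At regular times with $E\ge E_0$, (5.7) then gives $-\dot E\ge\frac\kappa2E^{10/9}$, that is, $\frac d{dt}E^{-1/9}\ge\kappa/18$. The function $E$ never increases, and the regular times in $[0,\tau]$ have measure at least $2\tau/3$. Hence, with high probability,
$$E(t)\le C_2:=\max\{E_0,(27/(\kappa\tau))^9\}\qquad\text{for all }t\ge\tau.\tag{5.8}$$

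*The block averages are small.* Fix $L$ and $t\in[\tau,2\tau]$. Let $F$ be a polynomial with $F'(0)=0$, and put $f(s)=2sF'(s^2)$. By (5.8), $\|v\|_2\to0$ in probability. Taylor's formula and Lemma 5.3 therefore give
$$\sum_if(s_i)v_i\ \longrightarrow\ \int_{x>0}f(\sqrt x)\,\frac{w_t(x)}{2\sqrt x}\,d\varrho_t(x)\qquad\text{in probability.}$$

Each block $\mathcal B$ corresponds to a quantile interval $J\subset(0,\infty)$ with $\varrho_t(J)=c/L$. By the Cauchy–Schwarz inequality and (5.8), with high probability,
$$\Big|\sum_i\big(f(s_i)-\mathbf 1_{i\in\mathcal B}\big)v_i\Big|^2\le\frac{C_2}m\sum_i\big(f(s_i)-\mathbf 1_{i\in\mathcal B}\big)^2.$$
Since $\varrho_t$ has no atoms on $(0,\infty)$, the right side converges in probability to $C_2\int_{x>0}(f(\sqrt x)-\mathbf 1_J(x))^2\,d\varrho_t$. The nonzero part of $\varrho_t$ has compact support in $(0,\infty)$, so the Weierstrass theorem lets us make this limit arbitrarily small by the choice of $F$. Consequently
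$$\sum_{i\in\mathcal B}v_i\ \longrightarrow\ \int_J\frac{w_t(x)}{2\sqrt x}\,d\varrho_t(x)\qquad\text{in probability.}$$

This limit has absolute value at most $c\varepsilon/(L\sqrt{x_-})$. Therefore
$$m\|\Pi_Lv\|_2^2=\sum_{\mathcal B}\frac m{|\mathcal B|}\Big(\sum_{i\in\mathcal B}v_i\Big)^2$$
converges in probability to a number at most $c\varepsilon^2/x_-$. In particular, it is at most $\varepsilon_1:=\varepsilon^2/x_-$ with high probability.

*Conclusion.* Fix $L$ so large that $C_2\exp(-\kappa L^{1/3}\tau/3)\le\varepsilon_1$. By Fubini's theorem again, with high probability the regular times in $[\tau,2\tau]$ at which $m\|\Pi_Lv\|_2^2\le\varepsilon_1$ have measure at least $\tau/3$. At these times, (5.7) shows that $(E-\varepsilon_1)_+$ decays at exponential rate at least $\kappa L^{1/3}$. At other times it does not increase. Together with (5.8), this gives $E(2\tau)\le2\varepsilon_1$. ∎

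### 5.3 Indistinguishability of the sketches

**Theorem 5.5.** Let $0<a<a'<b$ with $b/a<\xi$, and let $\varepsilon_0>0$. There are lists $\alpha,\beta$ of equal length, with $\beta_1=b$ and all other entries in $[a,a']$, such that
$$\limsup_{d\to\infty}\ \mathrm{TV}(P_{D\oplus\alpha},P_{D\oplus\beta})\le\varepsilon_0$$
for every admissible sequence $D$.

*Proof.* Take the lists of Lemma 5.1 with $\varepsilon=\varepsilon_0\sqrt{\tau x_-}$. Let $\Lambda$ and $\Lambda'$ be the $m\times d$ diagonal matrices with entries $s(2\tau)$ and $s'(2\tau)$, and let $\Gamma_0$ be an independent Gaussian matrix. By rotational invariance of $\Gamma_0$, the singular values of
$$\Lambda+\sqrt{\tau/m}\,\Gamma_0\qquad\text{and}\qquad\Lambda'+\sqrt{\tau/m}\,\Gamma_0$$
have laws $P_\Sigma$ and $P_{\Sigma'}$.

Given $\Lambda$ and $\Lambda'$, these two matrices are Gaussian vectors with covariance $(\tau/m)I$ whose means are $\|v(2\tau)\|_2$ apart. Their total variation distance is at most $\sqrt{E(2\tau)/(2\pi\tau)}$. By Lemma 5.4, this is at most $\varepsilon_0$ with high probability. Averaging over $(\Lambda,\Lambda')$ completes the proof. ∎

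The main result now follows by repeating the modification.

**Theorem 5.6.** Fix $c,\zeta,g$ as in Section 1.1, with $g<\sqrt\xi$, and let $n/d\to\infty$. For every sequence of sketching estimators,
$$\inf_{A\in\mathcal A(\zeta,g)}\mathbb P[\text{the output is the numerical rank of }A]\ \longrightarrow\ 0 .$$

*Proof.* Choose $a<a'<1$ and $g^2<b<\zeta^{-2}$ with $b/a<\xi$. Fix an integer $K$, and take $\alpha,\beta$ from Theorem 5.5 with $\varepsilon_0=K^{-2}$. Let $r$ be their length.

Let $D_0$ be an admissible sequence of order $d-1-Kr$ whose entries all equal $a$ or $b$. For $0\le l\le K$, put
$$\Sigma_l=\zeta^{-2}\oplus D_0\oplus\underbrace{\beta\oplus\dots\oplus\beta}_{l}\oplus\underbrace{\alpha\oplus\dots\oplus\alpha}_{K-l}.$$
The largest eigenvalue of $\Sigma_l$ is $\zeta^{-2}$. Every eigenvalue is either at most $a'<1$ or at least $b>g^2$. The number of eigenvalues of the second kind is $k_0+l$, where $k_0$ does not depend on $l$.

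Consider the random input $A_{\Sigma_l}$ of Lemma 2.1. Since $n/d\to\infty$, with high probability its singular values are within a factor $1+o(1)$ of those of $\Sigma_l^{1/2}$. It then belongs to $\mathcal A(\zeta,g)$ and has numerical rank $k_0+l$.

Let $Q_l$ be the law of the output on $A_{\Sigma_l}$, and let $p_d$ be the infimum in the statement. Then $Q_l(k_0+l)\ge p_d-o(1)$. Lemma 2.1, together with Theorem 5.5 in dimension $d-1$, gives $\mathrm{TV}(Q_l,Q_{l+1})\le K^{-2}+o(1)$. Hence
$$1\ge\sum_{l=0}^KQ_0(k_0+l)\ge(K+1)\big(p_d-K^{-1}-o(1)\big).$$
Thus $\limsup p_d\le2/K$, and $K$ was arbitrary. ∎

## 6 Related work

Rank estimation from Gaussian sketches was analyzed in [14] and used for column selection and leverage scores in [20]. Meier and Nakatsukasa [13] developed fast sketching estimators for matrices of low numerical rank. These analyses bound the distortion of individual singular values. Epperly and Webber [8a] recently identified minimax optimal embeddings for two other tasks, sketch-and-solve regression and the randomized SVD.

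Our algorithm builds on the work of Bai and Silverstein [1], [2]. The use of the empirical Stieltjes transform to locate separated population eigenvalues appears in the work of Mestre [15]. Theorem 4.1 adds the worst-case constant and the treatment of an unknown $\sigma_1(A)$.

The closest lower bounds we know concern perturbations of the identity covariance. Onatski, Moreira and Hallin [16] proved that one eigenvalue in $(1,1+\sqrt c)$ cannot be detected with vanishing error. Perry, Wein, Bandeira and Moitra [17] also treat eigenvalues in $(1-\sqrt c,1)$. These results rule out vanishing error for $g^2<1+\sqrt c$ and $g^2<1/(1-\sqrt c)$, respectively. The sharp value $\xi$ is the product of the two, and our construction reaches it with two eigenspaces of dimension proportional to $d$. For general backgrounds, Dobriban [8] analyzed the detection of spikes by linear spectral statistics, using a derivative of the Marchenko–Pastur map that is closely related to the limit in Lemma 5.2. Theorem 5.5 covers all statistics. Kong and Valiant [11] estimate population spectra in Wasserstein distance, which does not determine exact counts.

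Two ideas in Section 5.2 come from work on universality. Driving two Dyson Brownian motions with the same noise is due to Bourgade, Erdős, Yau and Yin [3]. Nash-type energy estimates for the associated parabolic equation were used by Erdős and Yau [9]. Lemma 5.1 is a variant of the classical duality proof of Runge's theorem.

## 7 Conclusions

For a fixed cutoff, with $d/m\to c\in(0,1)$ and $n/d\to\infty$, exact rank recovery from an oblivious sketch has a sharp threshold at the gap $\sqrt\xi$. The gap required for rank estimation in [20] can thus be reduced substantially, at little cost beyond an SVD of the sketch. No other distribution of sketching matrices and no further processing can lower the threshold.

Our results are asymptotic and leave out the case $g=\sqrt\xi$. Natural next questions are the width of the transition at finite $d$, and the threshold when $k$ is known in advance to be a small fraction of $d$.
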